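# Convergence of the State Beyond First Order on Graded Meshes for a Penalized $C^0$ Interior Penalty Method in the Plane, with No Assumption on the Shape of the Active Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an elliptic distributed optimal control problem with pointwise state constraints, and the obstacle problem for simply supported plates, on a convex polygon. The bounds are continuous up to the boundary, locally in $H^4$, and strictly separated from each other and from the boundary values. Nothing is assumed about the shape of the active set or about the multiplier. We prove that a quadratic $C^0$ interior penalty method with an exactly integrated Moreau–Yosida term of weight $h^{-4(1-\kappa)}$ approximates the state with an $O(h^{1+\kappa}|\ln h|)$ error in $H^1$ and $L_\infty$ on graded meshes, for every $\kappa>0$ below a small absolute constant. On quasi-uniform meshes the exponent is $\min(2\alpha,1+\kappa)$, where $\alpha$ is the index of elliptic regularity. The estimates are uniform over bounded sets of loads in $L_2$. If the constraints are imposed at the vertices instead, then for a fixed quadratic obstacle no such uniform estimate of order greater than one holds on any of these mesh families.

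**Key words.** Pointwise state constraints, Fourth order variational inequality, Moreau–Yosida regularization, $C^0$ interior penalty method, Lower order norms, Hole filling

**AMS(MOS) subject classifications.** 65K15, 65N30, 49M25.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, $\gamma\ge0$ and $y_d\in L_2(\Omega)$. With the weight of the control normalized to one, the model problem is to minimize
$$\frac\gamma2\|y-y_d\|_{L_2(\Omega)}^2+\frac12\|u\|_{L_2(\Omega)}^2$$
over $(y,u)\in H^1_0(\Omega)\times L_2(\Omega)$, subject to $-\Delta y=u$ and $\psi_1\le y\le\psi_2$. We assume throughout that
$$\psi_1,\psi_2\in C(\bar\Omega)\cap H^4_{\rm loc}(\Omega),\qquad \psi_1<\psi_2\ \text{ in }\Omega,\qquad \psi_1<0<\psi_2\ \text{ on }\partial\Omega. \tag{1.1}$$

Put $V=H^2(\Omega)\cap H^1_0(\Omega)$, $K=\{v\in V:\psi_1\le v\le\psi_2\}$ and
$$\mathcal A(v,w)=\int_\Omega(D^2v:D^2w+\gamma vw)\,dx=\int_\Omega(\Delta v\,\Delta w+\gamma vw)\,dx\qquad(v,w\in V).$$
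Eliminating the control shows that the optimal state $\bar y\in K$ is the unique solution of
$$\mathcal A(\bar y,v-\bar y)\ge(f,v-\bar y)\qquad\forall v\in K, \tag{1.2}$$
where $f=\gamma y_d$ and $(\cdot,\cdot)$ is the $L_2$ inner product. We allow any $f\in L_2(\Omega)$, so the plate obstacle problem ($\gamma=0$) is included.

Brenner, Sung and Zhang [4] discretized (1.2) by a quadratic $C^0$ interior penalty method with the constraints imposed at the vertices. They obtained an $O(h^\tau)$ error in an $H^2$-like norm, where $\tau=\alpha\in(0,1]$ on quasi-uniform meshes and $\tau=1$ on graded meshes. Their $H^1$ and $L_\infty$ estimates have the same order, although their experiments show faster convergence, and they expected these estimates not to be sharp [4, Remark 5.1]. The general analyses in [3, 6, 9] also stop at first order. Higher order convergence in these two norms is the first open problem listed in the survey [1].

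The difficulty is that the dual problem in an Aubin–Nitsche argument is posed outside the active set, which under (1.1) can be any compact subset of $\Omega$. There is also no maximum principle. Duality can fail even for second order obstacle problems in one dimension [7]. Neitzel and Wollner [14] obtained improved $L_2$ estimates for the state with constants that depend on a dual problem, and bounded these constants for finitely many constraints and in a weakly active case. We know of no estimate beyond first order, on meshes chosen in advance, that is free of such structural assumptions.

The goal of this paper is to prove one. We keep the space and the bilinear form of [4], and replace the vertex constraints by a Moreau–Yosida term with weight $1/\varepsilon$ (cf. [11, 12]). We show that there is an absolute constant $\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$ and $\varepsilon=h^{4(1-\kappa)}$, the discrete solution satisfies
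$$\|\bar y-y_{\varepsilon,h}\|_{H^1(\Omega)}+\|\bar y-y_{\varepsilon,h}\|_{L_\infty(\Omega)}\le C|\ln h|\,(h^{2\tau}+h^{1+\kappa}). \tag{1.3}$$
The constant depends on $f$ only through a bound for $\|f\|_{L_2(\Omega)}$. The value of $\kappa_0$ given by the proof is small, and we do not compute it.

The treatment of the constraints matters. For the method of [4] we prove the order $\min(2\tau,1)$, up to a logarithm in $L_\infty$. We also show that, for a fixed quadratic obstacle, its largest $L_1$ error over $\|f\|_{L_2(\Omega)}\le1$ is at least $ch|\ln h|^{-2}$ on every quasi-uniform or graded family of meshes.

The main step towards (1.3) concerns the continuous penalized solution $y_\varepsilon$. We prove that its error in $H^1$ and $L_\infty$ is $O(\varepsilon^{(1+\delta)/4})$ for an absolute $\delta>0$. Its worst case error in $H^2$ is $\varepsilon^{1/4}$ up to logarithms, so the gain cannot come from an energy estimate. Instead we split the multiplier into a part that is spread out and a part carried by a few small clusters. The first part is harmless. A cluster could affect the state at a distance through its dipole moment, but translation invariance ties this moment to the local slope of the perturbation, with a favorable sign. This allows us to use Widman's hole filling technique [18] at a fixed proportion of the dyadic scales.

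The discrete problems are defined in Sect. 2, and the continuous penalized problem is studied in Sect. 3. Section 4 contains the estimate for the clusters and a linear finite element estimate. The main theorems are proved in Sect. 5. Section 6 treats vertex constraints and lower bounds, and Sect. 7 contains some concluding remarks.

We write $A\lesssim B$ for $A\le CB$, where $C$ may depend on $\Omega$, $\gamma$, $\psi_1$, $\psi_2$, the fixed parameters of the method and of the mesh family, and a bound for $\|f\|_{L_2(\Omega)}$. "Small" means below a threshold with the same dependence. The symbol $C_0$ is reserved for absolute constants and may change from line to line. Norms without a domain are taken over $\Omega$.

## 2. A Penalized Quadratic $C^0$ Interior Penalty Method

### 2.1. Triangulation

Let $p_j$ be the corners of $\Omega$ and $\vartheta_j$ their angles. Following [4], take $\alpha_j=1$ if $\vartheta_j\le\pi/2$ and $0<\alpha_j<\pi/\vartheta_j-1$ otherwise. Set
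$$\alpha=\min_j\alpha_j,\qquad \Phi(x)=\prod_j|x-p_j|^{1-\alpha_j}.$$
Let $\mathcal T_h$ be a shape regular triangulation. A triangle $T$ has diameter $h_T$ and center $c_T$, and $S_T$ is the union of the triangles touching $T$. We consider

- quasi-uniform meshes, with $h_T\approx h$, for which we put $\tau=\alpha$;
- graded meshes, with $h_T\approx h\Phi(c_T)$, for which we put $\tau=1$.

In both cases $h^{1/\alpha}\lesssim h_T\lesssim h$ and $\|\Phi^{-1}\|_{L_2(T)}\lesssim h^\tau$.

Let $X=\{z\in V:\Delta z\in H^1_0(\Omega)\}$, with norm $\|z\|_X=|\Delta z|_{H^1}$. Regularity theory for the Dirichlet Laplacian ([8, 10], with odd reflection at right angles; cf. [4, Appendix A]) gives
$$\|\Phi D^3z\|_{L_2}\lesssim\|z\|_X\qquad\forall z\in X. \tag{2.1}$$
In particular $X\subset W^3_1(\Omega)$. Since $\Delta:V\to L_2(\Omega)$ is bijective, the solution $z\in V$ of $\mathcal A(z,\cdot)=G$ belongs to $X$ whenever $G\in H^{-1}(\Omega)$.

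### 2.2. The Bilinear Form

Let $V_h\subset H^1_0(\Omega)$ be the $\mathbb P_2$ Lagrange space and $\Pi_h$ its nodal interpolation operator. On an interior edge, $[\![\partial_nv]\!]$ denotes minus the sum of the two outward normal derivatives. The form of [4] can be written as $\mathcal A_h=\sum_T\mathcal A_T$, where
$$\begin{aligned}\mathcal A_T(v,w)={}&\int_T(D^2v:D^2w+\gamma vw)\,dx\\&+\frac12\sum_e\int_e\Big(\partial_n^2v_T[\![\partial_nw]\!]+\partial_n^2w_T[\![\partial_nv]\!]+\frac\sigma{|e|}[\![\partial_nv]\!][\![\partial_nw]\!]\Big)ds.\end{aligned}$$
Here $v_T=v|_T$, and $e$ runs over the edges of $T$ interior to $\Omega$. On $X+V_h$ we use $\|v\|_h^2=\sum_T\|v\|_T^2$, with
$$\|v\|_T^2=\|v\|_{L_2(T)}^2+|v|_{H^2(T)}^2+\|D^2v_T\|_{L_1(\partial T)}^2+\sum_e|e|^{-1}\|[\![\partial_nv]\!]\|_{L_2(e)}^2 .$$
On $V_h$ this is equivalent to the energy norm of [4]. The jumps of functions in $X+V_h$ are polynomials, so $|\mathcal A_T(v,w)|\lesssim\|v\|_T\|w\|_T$. We fix $\sigma$ so large that [4, Sect. 2.3]
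$$\|v\|_{H^1}^2\lesssim\|v\|_h^2\lesssim\mathcal A_h(v,v)\qquad\forall v\in V_h .$$

For $z\in X$ the traces of $D^2z$ on the edges are single valued, and $\partial_n^2z=0$ on $\partial\Omega$. Integration by parts therefore yields
$$\mathcal A_h(z,v)=-(\nabla\Delta z,\nabla v)+\gamma(z,v)\qquad\forall z\in X,\ v\in X+V_h. \tag{2.2}$$
The Bramble–Hilbert lemma in $W^3_1(T)$, the bound $|z|_{W^3_1(T)}\lesssim h^\tau\|\Phi D^3z\|_{L_2(T)}$ and (2.1) show that $\eta=z-\Pi_hz$ satisfies
$$\|\eta\|_h+h^{-1}\big(\|\eta\|_{H^1}+\|\eta\|_{L_\infty}\big)+h^{-2}\|\eta\|_{L_2}\lesssim h^\tau\|z\|_X. \tag{2.3}$$
If only triangles in a fixed compact subset of $\Omega$ are counted, (2.3) holds with $h$ in place of $h^\tau$.

We also need the discrete Sobolev inequalities (cf. [2])
$$\|v\|_{L_\infty}\lesssim|\ln h|^{1/2}\|v\|_{H^1},\qquad\|\nabla v\|_{L_\infty}\lesssim|\ln h|^{1/2}\|v\|_h\qquad\forall v\in V_h. \tag{2.4}$$
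The first follows from an inverse estimate and $\|v\|_{L_q}\lesssim q^{1/2}\|v\|_{H^1}$ with $q=|\ln h|$. For the second, apply the same argument to the continuous piecewise linear field $G$ obtained by averaging $\nabla v$ at the vertices, which satisfies $\|G\|_{H^1}+\|G-\nabla v\|_{L_\infty}\lesssim\|v\|_h$.

### 2.3. The Discrete Problems

For $\varepsilon>0$ let
$$g_\varepsilon(v)=\varepsilon^{-1}\big[(\psi_1-v)_+-(v-\psi_2)_+\big].$$
The penalized method is to find $y_{\varepsilon,h}\in V_h$ such that
$$\mathcal A_h(y_{\varepsilon,h},v)=(f+g_\varepsilon(y_{\varepsilon,h}),v)\qquad\forall v\in V_h, \tag{2.5}$$
with all integrals evaluated exactly. This is the optimality condition for a strongly convex functional, so it has a unique solution.

The method of [4] is to find $\bar y_h\in K_h=\{v\in V_h:\psi_1\le v\le\psi_2\text{ at all vertices}\}$ such that
$$\mathcal A_h(\bar y_h,v-\bar y_h)\ge(f,v-\bar y_h)\qquad\forall v\in K_h. \tag{2.6}$$

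## 3. An Intermediate Penalized Problem

Let $y_\varepsilon\in X$ be the solution of
$$\mathcal A(y_\varepsilon,v)=(f+\mu_\varepsilon,v)\quad\forall v\in V,\qquad\mu_\varepsilon=g_\varepsilon(y_\varepsilon). \tag{3.1}$$
We take $\varepsilon$ small, extend $\mu_\varepsilon$ by zero, and write
$$\ell=\varepsilon^{1/4},\qquad L=|\ln\ell|,\qquad M(x)=\int_{B(x,\ell)}|\mu_\varepsilon|\,d\xi .$$

### 3.1. Uniform Bounds

**Lemma 3.1.** *We have*
$$\|y_\varepsilon\|_{H^2}+\varepsilon^{1/2}\|\mu_\varepsilon\|_{L_2}+\|\mu_\varepsilon\|_{L_1}\lesssim1, \tag{3.2}$$
*and $y_\varepsilon\rightharpoonup\bar y$ in $V$ as $\varepsilon\to0$. There is $d_0\gtrsim1$ such that the sets $\{y_\varepsilon\le\psi_1+d_0\}$, $\{y_\varepsilon\ge\psi_2-d_0\}$ and $\partial\Omega$ are at distance at least $2d_0$ from one another.*

*Proof.* By (1.1) there are $\hat y\in C_c^\infty(\Omega)$ and $c>0$ with $\psi_1+c\le\hat y\le\psi_2-c$. Then $\mu_\varepsilon(y_\varepsilon-\hat y)\le-\varepsilon\mu_\varepsilon^2-c|\mu_\varepsilon|$, and (3.2) follows on taking $v=y_\varepsilon-\hat y$ in (3.1).

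By (3.2) every weak limit lies in $K$. It satisfies (1.2) because $\mu_\varepsilon(v-y_\varepsilon)\ge0$ for $v\in K$. The last assertion follows from (1.1) and the equicontinuity of bounded subsets of $H^2(\Omega)$. $\square$

Suppose that $\mu_\varepsilon(x_0)>0$. The case $\mu_\varepsilon(x_0)<0$ reduces to this one when $(f,\psi_1,\psi_2)$ is replaced by $(-f,-\psi_2,-\psi_1)$. In $B(x_0,d_0)$ the function $w=y_\varepsilon-\psi_1$ satisfies
$$\Delta^2w=F+\mu_\varepsilon,\qquad\mu_\varepsilon=\varepsilon^{-1}(-w)_+,\qquad\|F\|_{L_2(B(x_0,d_0))}\lesssim1, \tag{3.3}$$
with $F=f-\gamma y_\varepsilon-\Delta^2\psi_1$. Let $\Gamma(x)=|x|^2\ln|x|/(8\pi)$ be the fundamental solution of $\Delta^2$. By (3.2) and interior $H^4$ regularity,
$$w(x)=\int_{B(x_0,d_0)}\Gamma(x-\xi)\mu_\varepsilon(\xi)\,d\xi+w_0(x),\qquad\|w_0\|_{C^{2,1/2}(B(x_0,d_0/2))}\lesssim1. \tag{3.4}$$

The next lemma localizes an argument from [13], where the constraint violation is bounded by means of smoothness and the mass of the multiplier.

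**Lemma 3.2.** *We have $\|y_\varepsilon\|_X\lesssim L^{1/2}$ and*
$$\varepsilon|\mu_\varepsilon(x)|\lesssim L\ell^2M(x)^{1/2}\lesssim L\ell^2\qquad\forall x\in\Omega. \tag{3.5}$$
*If $\mu_\varepsilon(x_0)>0$, then $|\nabla w(x_0)|\lesssim L\ell$.*

*Proof.* Let $\mu_\varepsilon(x_0)>0$. Differentiate (3.4) twice and split the integral at $|x-\xi|=\ell^3$. Using the $L_2$ bound in (3.2) inside and the $L_1$ bound outside, we find $|D^2w|\lesssim L$ on $B(x_0,d_0/2)$. Hence $|\Delta y_\varepsilon|\lesssim L$ wherever $\mu_\varepsilon\ne0$, and
$$\|y_\varepsilon\|_X^2=-(f-\gamma y_\varepsilon+\mu_\varepsilon,\Delta y_\varepsilon)\lesssim L.$$

Let $t=-w(x_0)=\varepsilon\mu_\varepsilon(x_0)$ and $r=\min(\ell,c\sqrt{t/L})$, with $c$ small. On the half of $B(x_0,r)$ where $\nabla w(x_0)\cdot(x-x_0)\le0$ we have $w\le-t/2$. Thus $M(x_0)\gtrsim tr^2/\varepsilon$. Since $M\lesssim1$, this gives (3.5) for either value of $r$.

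Finally, move a distance $\ell$ from $x_0$ in the direction of $-\nabla w(x_0)$. At the resulting point, (3.5) and Taylor's formula give $-CL\ell^2\le w\le-\ell|\nabla w(x_0)|+CL\ell^2$. $\square$

### 3.2. The Derivative with Respect to $\varepsilon$

As in the path-following literature [12], we differentiate (3.1). Let $W_\varepsilon=1/\varepsilon$ where $\mu_\varepsilon\ne0$ and $W_\varepsilon=0$ elsewhere. For measurable $\zeta$ with $0\le\zeta\le1$, define $z_\zeta\in V$ by
$$\mathcal A(z_\zeta,v)+(W_\varepsilon z_\zeta,v)=(\zeta\mu_\varepsilon,v)\qquad\forall v\in V. \tag{3.6}$$
Taking $v=z_\zeta$ and using the Cauchy–Schwarz inequality, (3.2) and (3.5), we obtain
$$\mathcal A(z_\zeta,z_\zeta)+(W_\varepsilon z_\zeta,z_\zeta)\le\varepsilon\|\zeta\mu_\varepsilon\|_{L_2}^2\lesssim L\ell^2\sup_{\{\zeta>0\}}M^{1/2}. \tag{3.7}$$

**Lemma 3.3.** *The map $\varepsilon\mapsto y_\varepsilon\in V$ is locally Lipschitz. For almost every $\varepsilon$ we have $\varepsilon\,\partial_\varepsilon y_\varepsilon=-z_1$, where $z_1$ corresponds to $\zeta\equiv1$.*

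*Proof.* Since $g_\varepsilon$ is nonincreasing, $\|y_\varepsilon-y_{\varepsilon'}\|_{H^2}\lesssim|1-\varepsilon'/\varepsilon|\,\|\mu_{\varepsilon'}\|_{L_2}$. So the map is locally Lipschitz and almost everywhere differentiable. Apply the chain rule for positive parts to $\varepsilon\mapsto y_\varepsilon(x)$ for each $x$. By Fubini's theorem and dominated convergence,
$$\varepsilon\,\partial_\varepsilon\mu_\varepsilon=-\mu_\varepsilon-W_\varepsilon\,\varepsilon\,\partial_\varepsilon y_\varepsilon$$
in $L_2(\Omega)$ for almost every $\varepsilon$. It remains to differentiate (3.1). $\square$

## 4. Preliminary Estimates

### 4.1. Splitting the Multiplier

Fix $s\in(0,1/30]$ and put
$$\theta=\ell^s,\qquad\Sigma=\{M\ge\theta\},\qquad\Sigma'=\{M\ge\theta^4\},\qquad U=\{x:\operatorname{dist}(x,\Sigma')<\ell\}.$$
Let $U_1,\dots,U_J$ be the connected components of $U$ that meet $\Sigma$. Each contains a disc of radius $\ell$ centered in $\Sigma$. Hence, by (3.2),
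$$\int_{U_j}|\mu_\varepsilon|\,dx\ge\theta,\qquad J\lesssim\theta^{-1}. \tag{4.1}$$
A $2\ell$-separated subset of $\Sigma'$ has $\lesssim\theta^{-4}$ points, so $U$ is covered by $\lesssim\theta^{-4}$ discs of radius $3\ell$. Thus for small $\ell$,
$$\operatorname{diam}U_j<R_0:=\ell\theta^{-5}.$$

Let $\zeta_j=1-\operatorname{dist}(\cdot,\Sigma')/\ell$ on $U_j$ and $\zeta_j=0$ elsewhere. This function is Lipschitz, with $|\nabla\zeta_j|\le1/\ell$, and $\nabla\zeta_j=0$ almost everywhere on $\Sigma'$. By (3.5),
$$\varepsilon|\mu_\varepsilon|\,|\nabla\zeta_j|\lesssim L\ell\theta^2\qquad\text{a.e.} \tag{4.2}$$
The remainder $\zeta_0=1-\sum_{j=1}^J\zeta_j$ vanishes on $\Sigma$, so (3.7) gives
$$\|z_{\zeta_0}\|_{H^2}\lesssim L\ell\theta^{1/4}. \tag{4.3}$$

### 4.2. The Far Field of a Cluster

The following lemma is the core of the paper.

**Lemma 4.1.** *There is an absolute constant $\delta_0>0$, independent of $s$, such that for small $\ell$*
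$$\|z_{\zeta_j}\|_{L_2}\lesssim L\ell\,(\ell^{\delta_0}+\theta^2)\qquad(1\le j\le J).$$

*Proof.* Write $\zeta$, $z$, $\mu$, $W$ for $\zeta_j$, $z_{\zeta_j}$, $\mu_\varepsilon$, $W_\varepsilon$. By Lemma 3.1 and symmetry we may assume $\mu\ge0$ on $U_j$. From (3.5) and (3.7),
$$\int_{U_j}z^2\mu\,dx\lesssim L\ell^2(Wz,z)\lesssim L^2\ell^4.$$
By (4.1) there is a point of $U_j$ where $\mu>0$ and $|z|\lesssim L\ell^2\theta^{-1/2}$. We take this point as the origin and use (3.3) and (3.4) with $x_0=0$. For small $\ell$,
$$|z(0)|\le L\ell R_0,\qquad\mathcal A(z,z)+(Wz,z)\le(L\ell)^2,\qquad\operatorname{supp}\zeta\subset B(0,R_0). \tag{4.4}$$

Let $R_n=2^nR_0$, $B_n=B(0,R_n)$ and $D_n=B_{n+1}\setminus B_n$. Let $N$ be the largest integer with $R_N\le\ell^{1/2}$. Define
$$E_n=\int_{\Omega\setminus B_n}\big(|D^2z|^2+(\gamma+W)z^2\big)dx,\qquad A_n=(E_n-E_{n+1})^{1/2}\quad(n\ge0),$$
$$A_{-1}=L\ell,\qquad S_n=\sum_{k=-1}^n2^{k-n}A_k^2 .$$

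*Step 1: Good scales.* Let $m_n$ be the integral of $\mu$ over $B_n\cap B(0,d_0)$. This sequence is nondecreasing, and $\theta\le m_n\lesssim1$. Call $n$ *good* if
$$m_{n+k}\le2^{k/2}m_n\qquad\forall k\ge0 .$$
Start at the first index $n$ that is not good, choose $k$ with $m_{n+k}>2^{k/2}m_n$, and repeat from $n+k$. The resulting disjoint intervals $[n,n+k)$ contain all indices that are not good, and their total length is at most $2\log_2(C/\theta)$. Since $N\ge(\frac12-5s)\log_2(1/\ell)-1$ and $\frac12-7s>\frac14$, for small $\ell$
$$\text{at least }\tfrac14\log_2(1/\ell)\text{ of the indices }0\le n<N\text{ are good.} \tag{4.5}$$

In Steps 2–4 we fix a good $n<N$ and write $R=R_n$, $m=m_n$. Note that $m\ge\theta$ and $mR\ge\ell\theta^{-4}$. Hence, for any fixed $C$ and small $\ell$,
$$C\ell^{1/4}\le m,\qquad CL\ell\le mR,\qquad R\le\theta^2m. \tag{4.6}$$
These inequalities absorb the constants that depend on the data.

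*Step 2: A quadratic approximation of $w$.* There is a quadratic polynomial $P$ such that $\tilde w=w-P$ satisfies
$$R^{-2}\|\tilde w\|_{L_\infty(B_{n+1})}+R^{-1}\|\nabla\tilde w\|_{L_\infty(B_{n+1})}+R^{-1}\|D^2\tilde w\|_{L_2(B_{n+1})}\le C_0m. \tag{4.7}$$
To see this, we treat three parts of (3.4) separately.

- For $\xi\in B_{n+2}$, the function $\Gamma(x-\xi)$ differs from $R^2\Gamma((x-\xi)/R)$ by a quadratic polynomial in $x$. These points contribute at most $C_0m_{n+2}\le2C_0m$.
- For $\xi\in D_{n+k}$ with $k\ge2$, subtract the quadratic Taylor polynomial at $x=0$ and use $|D^3\Gamma(x)|\le C_0/|x|$. These points contribute at most $C_0\sum_k2^{-k}m_{n+k+1}\le C_0m$.
- After subtraction of its Taylor polynomial, $w_0$ contributes at most $CR^{1/2}\le m$.

Write $\nabla P(x)=Hx+c$, with $H$ symmetric. By Lemma 3.2,
$$|w(0)|\lesssim L\ell^2,\qquad|\nabla w(0)|\lesssim L\ell,\qquad w\ge-CL\ell^2\ \text{ on }B_{n+1}.$$
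With (4.6) and (4.7) this gives $|P(0)|\le C_0mR^2$, $|c|\le C_0mR$, and $P\ge-C_0mR^2$ on $\partial B_n$. Consequently
$$|c|\le C_0mR,\qquad\xi\cdot H\xi\ge-C_0m|\xi|^2\quad\forall\xi\in\mathbb R^2. \tag{4.8}$$
No upper bound for $H$ will be needed.

*Step 3: The exterior energy.* Let $\chi\in C_c^\infty(B_{n+1})$ satisfy $0\le\chi\le1$, $\chi=1$ on $B_n$, and $|D^k\chi|\le C_0R^{-k}$ for $k\le2$. Let $a+b\cdot x$ be the $L_2(D_n)$ projection of $z$ onto the affine functions, and let $\tilde z=z-a-b\cdot x$. Then
$$\|D^k\tilde z\|_{L_2(D_n)}\le C_0R^{2-k}A_n\qquad(k=0,1,2). \tag{4.9}$$
Define the total force $q$ and the dipole moment $d=(d_1,d_2)$ by
$$q=\int\Delta z\,\Delta\chi\,dx,\qquad d_i=\int\Delta z\,\Delta(\chi x_i)\,dx.$$
Both integrands vanish outside $D_n$, so
$$R|q|+|d|\le C_0A_n. \tag{4.10}$$

Test (3.6) with $(1-\chi)z=(1-\chi)\tilde z+(1-\chi)(a+b\cdot x)$. The right-hand side vanishes by (4.4), and we get
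$$\int_\Omega\Big(D^2z:D^2\big((1-\chi)\tilde z\big)+(\gamma+W)(1-\chi)z^2\Big)dx=aq+b\cdot d .$$
By (4.9), it follows that $E_{n+1}\le C_0A_n^2+aq+b\cdot d$.

To estimate $a$, let $a_k$ be the value at $0$ of the affine projection of $z$ on $D_k$, and let $a_{-1}$ be the corresponding value for $B_0$. The Poincaré and Sobolev inequalities give
$$|a_k-a_{k-1}|\le C_0R_k(A_k+A_{k-1}),\qquad|a_{-1}-z(0)|\le C_0R_0A_{-1}.$$
With (4.4) we find $|a|\le C_0R\sum_{k=-1}^n2^{k-n}A_k\le C_0RS_n^{1/2}$. Thus $|aq|\le C_0S_n$, and
$$E_{n+1}\le C_0S_n+b\cdot d. \tag{4.11}$$

*Step 4: The dipole term.* The slope $b$ is not controlled by $S_n$. To bound $b\cdot d$ we linearize the Noether identity that expresses translation invariance.

Both $z$ and $w$ belong to $H^4(B_{n+1})$. By (3.3), $W\partial_iw=-\partial_i\mu$ and $\mu\,\partial_iw=-\frac\varepsilon2\partial_i(\mu^2)$ almost everywhere in this disc. Testing (3.6) with $\chi\partial_iw$ gives
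$$\int\Delta z\,\Delta(\chi\partial_iw)\,dx+\int\mu\chi\,\partial_iz\,dx=\frac\varepsilon2\int\mu^2\partial_i\zeta\,dx-\int\mu z\,\partial_i\chi\,dx-\gamma\int\chi z\,\partial_iw\,dx. \tag{4.12}$$

In the first integral substitute $w=P+\tilde w$. In the second substitute $\partial_iz=b_i+\partial_i\tilde z$, and use $\mu=\Delta^2\tilde w-F$ in the term containing $\tilde z$. With $\bar m=\int\chi\mu\,dx\ge m$, the left-hand side of (4.12) becomes
$$(Hd)_i+c_iq+\bar m\,b_i+I_i-\int F\chi\,\partial_i\tilde z\,dx,$$
where
$$I_i=\int\big(\Delta\tilde z\,\Delta(\chi\partial_i\tilde w)+\Delta\tilde w\,\Delta(\chi\partial_i\tilde z)\big)dx .$$
The terms of $I_i$ in which $\chi$ is not differentiated add up to $\chi\,\partial_i(\Delta\tilde z\,\Delta\tilde w)$. Hence
$$\begin{aligned}I_i=\int_{D_n}\Big(&-\partial_i\chi\,\Delta\tilde z\,\Delta\tilde w+\Delta\tilde z\,(2\nabla\chi\cdot\nabla\partial_i\tilde w+\Delta\chi\,\partial_i\tilde w)\\&+\Delta\tilde w\,(2\nabla\chi\cdot\nabla\partial_i\tilde z+\Delta\chi\,\partial_i\tilde z)\Big)dx,\end{aligned}$$
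and (4.7)–(4.10) give $|I_i|+|c_iq|\le C_0mA_n$.

For the remaining terms we use (3.2), (3.5), (4.2), (4.4), (4.6), and the bound $|\nabla w|\lesssim1$ from (3.4):
$$\Big|\int\mu z\,\partial_i\chi\,dx\Big|\le C_0R^{-1}\varepsilon^{1/2}\|\mu\|_{L_2}\|W^{1/2}z\|_{L_2(D_n)}\le CL\ell R^{-1}A_n\le mA_n,$$
$$\Big|\frac\varepsilon2\int\mu^2\partial_i\zeta\,dx\Big|\lesssim L\ell\theta^2m,$$
$$\Big|\int F\chi\,\partial_i\tilde z\,dx\Big|+\Big|\gamma\int\chi z\,\partial_iw\,dx\Big|\lesssim R\|z\|_{H^2}\lesssim L\ell\theta^2m .$$
The last line uses the Poincaré inequality $\|\nabla\tilde z\|_{L_2(B_{n+1})}\le C_0R|z|_{H^2(B_{n+1})}$. Altogether,
$$|\bar m\,b+Hd|\le m\,(C_0A_n+CL\ell\theta^2).$$

Take the inner product with $d$. By (4.8) and (4.10),
$$\bar m\,b\cdot d\le-d\cdot Hd+m|d|(C_0A_n+CL\ell\theta^2)\le m\big(C_0A_n^2+C(L\ell\theta^2)^2\big).$$
Dividing by $\bar m\ge m$ and using (4.11), we conclude that there is an absolute constant $C_*$ such that
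$$E_{n+1}\le C_*S_n+C(L\ell\theta^2)^2\qquad\text{for every good }n<N. \tag{4.13}$$

*Step 5: Hole filling.* Put $Y_n=E_n+\frac12S_{n-1}$. Since $S_n=A_n^2+\frac12S_{n-1}$, we have $Y_n-Y_{n+1}=\frac12S_n\ge0$ for every $n\ge0$. For good $n<N$, (4.13) gives
$$Y_{n+1}\le(2C_*+1)(Y_n-Y_{n+1})+C(L\ell\theta^2)^2,$$
and therefore
$$Y_{n+1}\le\lambda Y_n+C(L\ell\theta^2)^2,\qquad\lambda=\frac{2C_*+1}{2C_*+2}<1 .$$
By (4.4) and (4.5), $E_N^{1/2}\lesssim L\ell(\ell^{\delta_0}+\theta^2)$ with $\delta_0=\frac18\log_2(1/\lambda)$.

The inverse Dirichlet Laplacian maps $L_2(\Omega)$ boundedly into $L_\infty(\Omega)$. By duality,
$$\|z\|_{L_2}\lesssim\|\Delta z\|_{L_1}\lesssim E_N^{1/2}+R_NL\ell .$$
Since $R_N\le\theta^2$, the lemma follows. $\square$

### 4.3. A Linear Finite Element Estimate

The next lemma combines duality with a local energy estimate of Nitsche–Schatz type [15]. Given a compact set $\Omega_0\subset\Omega$, fix $\chi,\omega\in C_c^\infty(\Omega)$ with values in $[0,1]$, such that $\chi=1$ near $\Omega_0$ and $\omega=1$ near $\operatorname{supp}\chi$. We take $\omega$ to be the square of a smooth function, so that $|\nabla\omega|^2\lesssim\omega$.

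**Lemma 4.2.** *Let $h\le\ell\le1$ and $0\le W\le\ell^{-4}$. Suppose that $y\in X$ and $y_h\in V_h$ satisfy*
$$\mathcal A_h(y-y_h,v)+(W(y-y_h),v)=0\qquad\forall v\in V_h. \tag{4.14}$$
*Then*
$$\|y-y_h\|_h\lesssim h^\tau\|y\|_X. \tag{4.15}$$
*If in addition $W=0$ outside $\Omega_0$ and $h/\ell$ is small, then, with constants depending also on $\Omega_0$,*
$$\|y-y_h\|_{H^1}+|\ln h|^{-1/2}\|y-y_h\|_{L_\infty}\lesssim(h^{2\tau}+h^2/\ell)\|y\|_X, \tag{4.16}$$
$$\|\Pi_h(\omega(y-y_h))\|_h\lesssim(h^{2\tau}+h)\|y\|_X. \tag{4.17}$$

*Proof.* Normalize $\|y\|_X=1$, and let $\eta=y-\Pi_hy$ and $\varphi=\Pi_hy-y_h$. Taking $v=\varphi$ in (4.14) gives $\|\varphi\|_h\lesssim\|\eta\|_h+\ell^{-2}\|\eta\|_{L_2}$. So (4.15) follows from (2.3).

*Local estimate.* Let $n_T=\|\varphi\|_{H^1(S_T)}$. Inverse estimates give $h_T\|\varphi\|_T\lesssim n_T$. For smooth $g$ we have
$$\|\Pi_h(g\varphi)-g(c_T)\varphi\|_T\lesssim\|\nabla g\|_{W^1_\infty(S_T)}\,n_T. \tag{4.18}$$
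Indeed, by inverse estimates, the right-hand side bounds the piecewise $H^2$ norm of $(g-g(c_T))\varphi$ on $S_T$ and the scaled jumps of its normal derivative. Interpolation is stable with respect to these quantities.

Put $\varphi_1=\Pi_h(\omega\varphi)$, $\varphi_2=\Pi_h(\omega^2\varphi)$ and $\omega_T=\omega(c_T)$. By (4.18),
$$\|\varphi_1-\omega_T\varphi\|_T\lesssim n_T,\qquad\|\varphi_2-\omega_T^2\varphi\|_T\lesssim(\omega_T+h_T)n_T .$$
Hence $(\omega_T+h_T)\|\varphi\|_T+\|\varphi_2\|_T\lesssim\|\varphi_1\|_T+n_T$. It follows that both $\mathcal A_T(\varphi_1,\varphi_1)$ and $\mathcal A_T(\varphi,\varphi_2)$ differ from $\omega_T^2\mathcal A_T(\varphi,\varphi)$ by at most $C(\|\varphi_1\|_T+n_T)n_T$.

Now sum over $T$ and use (4.14) with $v=\varphi_2$, noting that $\varphi_2=\varphi$ on $\Omega_0$:
$$\mathcal A_h(\varphi_1,\varphi_1)+(W\varphi,\varphi)\le-\mathcal A_h(\eta,\varphi_2)-(W\eta,\varphi)+C(\|\varphi_1\|_h+\|\varphi\|_{H^1})\|\varphi\|_{H^1}.$$
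The interior form of (2.3) then yields
$$\|\varphi_1\|_h+\|W^{1/2}\varphi\|_{L_2}\lesssim h+\|\varphi\|_{H^1}\lesssim h+\|y-y_h\|_{H^1}. \tag{4.19}$$

*Duality.* Given $G$ with $\|G\|_{H^{-1}}\le1$, let $\xi\in X$ solve
$$\mathcal A(\xi,v)+(W\xi,v)=G(v)\qquad\forall v\in V.$$
Then $\|\xi\|_{H^2}+\|W^{1/2}\xi\|_{L_2}\lesssim1$. The function $p=-\Delta\xi\in H^1_0(\Omega)$ satisfies $-\Delta p=G-\gamma\xi-W\xi$. Testing this equation with $p$ gives $|p|_{H^1}\lesssim\ell^{-1}$. Testing with $(1-\chi)^2p$, which vanishes on $\Omega_0$, gives $|(1-\chi)p|_{H^1}\lesssim1$. Therefore
$$\|\chi\xi\|_X\lesssim\ell^{-1},\qquad\|(1-\chi)\xi\|_X\lesssim1.$$

By (2.2) and (4.14),
$$G(y-y_h)=\mathcal A_h(\xi-\Pi_h\xi,\eta+\varphi)+(W(\xi-\Pi_h\xi),\eta+\varphi).$$
The part $(1-\chi)\xi$ contributes $\lesssim h^{2\tau}$ by (2.3) and (4.15). The part $\chi\xi$ involves only triangles near which $\varphi=\varphi_1$. By the interior form of (2.3) and by (4.19), it contributes $\lesssim(h/\ell)(h+\|y-y_h\|_{H^1})$.

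Taking the supremum over $G$ and absorbing the last term, we obtain the $H^1$ bound in (4.16). The $L_\infty$ bound follows from (2.3) and (2.4). Finally (4.17) follows from (4.19), because $\Pi_h(\omega(y-y_h))=\varphi_1$. $\square$

## 5. Convergence Analysis

We begin with the regularization error.

**Theorem 5.1.** *There is an absolute constant $\delta>0$ such that, under (1.1) and for small $\varepsilon$,*
$$\|\bar y-y_\varepsilon\|_{H^1}+\|\bar y-y_\varepsilon\|_{L_\infty}\lesssim\varepsilon^{(1+\delta)/4},\qquad\|\bar y-y_\varepsilon\|_{H^2}\lesssim\varepsilon^{1/4}|\ln\varepsilon| .$$

*Proof.* Take $s=\min(\delta_0/2,1/30)$ in Sect. 4.1. Since $z_1=\sum_{j=0}^Jz_{\zeta_j}$, the bounds (4.1) and (4.3) and Lemma 4.1 give
$$\|z_1\|_{L_2}\lesssim L\ell\,(\theta^{1/4}+\theta^{-1}\ell^{\delta_0}+\theta)\lesssim L\ell^{1+s/4}.$$
Also $\|z_1\|_{H^2}\lesssim L\ell$ by (3.7). Integrating these bounds against $d\varepsilon/\varepsilon$ and using Lemmas 3.1 and 3.3, we find
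$$\|\bar y-y_\varepsilon\|_{L_2}\lesssim L\ell^{1+s/4},\qquad\|\bar y-y_\varepsilon\|_{H^2}\lesssim L\ell.$$
The interpolation inequality $\|v\|_{H^1}^2+\|v\|_{L_\infty}^2\lesssim\|v\|_{L_2}\|v\|_{H^2}$ completes the proof, with $\delta=s/9$. $\square$

We can now prove the main result. Let $\kappa_0=\delta/(2+\delta)$.

**Theorem 5.2.** *Assume (1.1). Let $0<\kappa\le\kappa_0$ and $\varepsilon=h^{4(1-\kappa)}$. For small $h$, the solution of (2.5) satisfies*
$$\|\bar y-y_{\varepsilon,h}\|_{H^1}+\|\bar y-y_{\varepsilon,h}\|_{L_\infty}\le C|\ln h|\,(h^{2\tau}+h^{1+\kappa}), \tag{5.1}$$
$$\Big(\sum_{T\in\mathcal T_h}|\bar y-y_{\varepsilon,h}|_{H^2(T)}^2\Big)^{1/2}\le C|\ln h|\,(h^\tau+h^{1-\kappa}), \tag{5.2}$$
*with $\tau=1$ on graded meshes and $\tau=\alpha$ on quasi-uniform meshes. The constant and the threshold for $h$ depend on $f$ only through a bound for $\|f\|_{L_2}$.*

*Proof.* Here $\ell=h^{1-\kappa}$, so $h/\ell=h^\kappa$ is small. The function $g_\varepsilon$ is nonincreasing with Lipschitz constant $1/\varepsilon$. We can therefore write
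$$g_\varepsilon(y_\varepsilon)-g_\varepsilon(y_{\varepsilon,h})=-W(y_\varepsilon-y_{\varepsilon,h}),\qquad0\le W\le\ell^{-4},$$
with $W=0$ wherever both functions lie between the obstacles. By (2.2), (2.5) and (3.1), the pair $(y_\varepsilon,y_{\varepsilon,h})$ satisfies (4.14). Lemma 3.2 gives $\|y_\varepsilon\|_X\lesssim|\ln h|^{1/2}$. Thus (5.2) follows from (4.15) and Theorem 5.1.

From (4.15), (2.3) and (2.4) we also have $\|y_\varepsilon-y_{\varepsilon,h}\|_{L_\infty}\lesssim h^\tau|\ln h|$, which is less than $d_0$ for small $h$. By Lemma 3.1, $W$ then vanishes outside $\Omega_0=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge2d_0\}$.

Hence (4.16) bounds $y_\varepsilon-y_{\varepsilon,h}$ by the right-hand side of (5.1). Theorem 5.1 does the same for $\bar y-y_\varepsilon$, because $(1-\kappa)(1+\delta)\ge1+\kappa$. $\square$

**Remark 5.3.** By (5.2), the piecewise Laplacian of $-y_{\varepsilon,h}$ approximates the optimal control with order $1-\kappa$ on graded meshes, up to a logarithm. Order one can be restored by also solving (2.6). Put $t=h^\kappa|\ln h|$ and minimize
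$$\mathcal A_h(v-\bar y_h,v-\bar y_h)+t^{-2}\|v-y_{\varepsilon,h}\|_{H^1}^2$$
over $V_h$. By (5.1) and the $O(h)$ energy estimate [4, Theorem 5.1], the value at $\Pi_h\bar y$ is $O(h^2)$. So the minimizer has error $O(h)$ in the energy norm and $O(h^{1+\kappa}|\ln h|)$ in $H^1$.

## 6. Comparison with Vertex Constraints

We recall from [4, Sect. 1 and Appendix A] that $\bar y\in X\cap C^2(\Omega)$. By (1.2), $\Delta^2\bar y+\gamma\bar y=f+\mu$ with $\mu=\mu_1-\mu_2$, where $\mu_i$ is a finite nonnegative measure supported on the compact set $\{\bar y=\psi_i\}$. Since $\bar y\in X$, we have $\mu\in H^{-1}(\Omega)$, and (2.2) gives
$$\mathcal A_h(\bar y,v)=(f,v)+\int v\,d\mu\qquad\forall v\in V_h. \tag{6.1}$$

The first result improves the lower order estimates of [4] when $\tau<1$. Up to a logarithm, it gives the order $2\alpha$ observed in $L_\infty$ in [4, Example 5].

**Theorem 6.1.** *Under (1.1) and for small $h$, the solution of (2.6) satisfies*
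$$\|\bar y-\bar y_h\|_{H^1}+|\ln h|^{-1/2}\|\bar y-\bar y_h\|_{L_\infty}\le Ch^{\min(2\tau,1)}.$$
*Here the constant and the threshold for $h$ may depend on $\bar y$.*

*Proof.* Apply Lemma 4.2 with $y=\bar y$, $W=0$, $\ell=1$ and $\Omega_0$ the active set. Denote the solution of (4.14) by $y_h$ and let $\varphi_1=\Pi_h(\omega(\bar y-y_h))$. The function $y_h+\varphi_1$ agrees with $\bar y$ at the vertices near $\Omega_0$ and converges uniformly to $\bar y$. So it belongs to $K_h$ for small $h$.

For $\xi=y_h+\varphi_1-\bar y_h$, (2.6) and (6.1) give
$$\mathcal A_h(\xi,\xi)\le\mathcal A_h(\varphi_1,\xi)+\int\xi\,d\mu .$$
As in [1, 3], we insert the piecewise linear interpolant $I_h\xi$. We have $I_h\xi\le I_h(\bar y-\psi_1)\le Ch^2$ on $\operatorname{supp}\mu_1$, and likewise $I_h\xi\ge-Ch^2$ on $\operatorname{supp}\mu_2$. Moreover,
$$\int(\xi-I_h\xi)\,d\mu\le C\|\xi-I_h\xi\|_{H^1}\le Ch\|\xi\|_h .$$
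Thus $\|\xi\|_h\le C(h+\|\varphi_1\|_h)$. The theorem follows from (4.16), (4.17) and (2.4). $\square$

The second result shows that (2.6) cannot satisfy a uniform estimate of order greater than one, and that the $H^2$ exponent in Theorem 5.1 cannot be improved. First order errors caused by discretized constraints are familiar in semi-infinite optimization [16, 17], where the multiplier can be a point mass. Point masses are excluded here because $\mu\in H^{-1}(\Omega)$. We use instead a radial solution with an exponentially small contact disc (cf. [5] and [4, Example 1]).

**Theorem 6.2.** *Let $0\in\Omega$, $\psi_1=-|x|^2$ and $\psi_2=1$. For every quasi-uniform or graded family of meshes, and for small $h$ and $\varepsilon$,*
$$\sup_{\|f\|_{L_2}\le1}\|\bar y-\bar y_h\|_{L_1}\gtrsim h|\ln h|^{-2}, \tag{6.2}$$
$$\sup_{\|f\|_{L_2}\le1}\|\bar y-y_\varepsilon\|_{H^2}\gtrsim\varepsilon^{1/4}|\ln\varepsilon|^{-7/2}. \tag{6.3}$$

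*Proof.* Let $m>0$ be small and $|x_0|\le m$. Put $r=|x-x_0|$ and define $\rho$ by $m(\ln(1/\rho)-1)=8\pi$. Let $\mu$ be the uniform measure of mass $m$ on the circle $r=\rho$. The mean value formula for biharmonic functions gives
$$\Gamma*\mu=-r^2+\frac{m\rho^2\ln\rho}{8\pi}+w,$$
where $w=0$ for $r\le\rho$ and
$$w=\frac m{8\pi}\Big[(r^2+\rho^2)\ln\frac r\rho-r^2+\rho^2\Big]\ge0\qquad\text{for }r\ge\rho.$$
Thus $\psi_1+w$ differs from $\Gamma*\mu$ by an affine function with coefficients of size $O(m)$.

Fix $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $0$, and let $\bar y=\zeta(\psi_1+w)$. Then $|\bar y|\lesssim m$, so $\bar y\in K$. Moreover $\Delta^2\bar y+\gamma\bar y=f+\mu$ with $\|f\|_{L_2}\lesssim m$, and $\bar y=\psi_1$ on $\operatorname{supp}\mu$. Hence $\bar y$ solves (1.2) for this load, and
$$\|\bar y\|_X^2\lesssim m^2\ln(1/\rho)\lesssim m.$$

*Proof of (6.2).* Take $m=|\ln h|^{-2}$ and a vertex $p$ with $|p|\lesssim h$. Choose $c_1\gtrsim1$ so that $|q-p|\ge4c_1h$ for every other vertex $q$, and put $x_0=p+(c_1h,0)$. Uniformly for $r\ge c_1h$ we have $\bar y-\psi_1=(1+o(1))r^2$ as $h\to0$. Therefore
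$$(\bar y-\psi_1)(q)-(\bar y-\psi_1)(p)\ge\tfrac14|q-p|^2\ge c_1h|q-p|\qquad\text{for all vertices }q\ne p. \tag{6.4}$$

Let $\xi=\Pi_h\bar y-\bar y_h$. Then $\xi(p)\le(\bar y-\psi_1)(p)\lesssim h^2$. By (2.6), (6.1), (2.4) and the interior form of (2.3),
$$\|\xi\|_h^2\lesssim\mathcal A_h(\Pi_h\bar y-\bar y,\xi)+\int\xi\,d\mu\lesssim hm^{1/2}\|\xi\|_h+m\big(h^2+h|\ln h|^{1/2}\|\xi\|_h\big).$$
Hence $\|\xi\|_h\lesssim hm^{1/2}$ and $\|\nabla\xi\|_{L_\infty}\lesssim h|\ln h|^{-1/2}$.

If the lower constraint were active at a vertex $q\ne p$, then (6.4) would give $\xi(q)-\xi(p)\ge c_1h|q-p|$. This is impossible for small $h$. The upper constraint is inactive because $\bar y_h$ is uniformly small. Thus $\mathcal A_h(\bar y_h,v)=(f,v)$ for all $v\in V_h$ with $v(p)=0$.

Take $v=\Pi_h\phi$, where $\phi(x)=\zeta(x)\,(x-p)\cdot(1,0)$. By (6.1), (2.2) and the interior form of (2.3),
$$c_1mh=\int\Pi_h\phi\,d\mu=\mathcal A_h(\bar y-\bar y_h,\Pi_h\phi)=(\bar y-\bar y_h,\Delta^2\phi+\gamma\phi)+O(h^2).$$
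This proves (6.2).

*Proof of (6.3).* Take $x_0=0$, $m=L^{-2}$ and $R=c\ell L^{-3/2}$. Let $\phi\in C_c^\infty(B(0,R))$ satisfy $0\le\phi\le1$, $\phi=1$ on $B(0,R/2)\supset\operatorname{supp}\mu$, and $\|\phi\|_{H^2}\lesssim R^{-1}$. By (3.5), $|(\mu_\varepsilon,\phi)|\le m/2$ if the constant $c$ is small. Then $\mathcal A(\bar y-y_\varepsilon,\phi)\ge m/2$, and so $\|\bar y-y_\varepsilon\|_{H^2}\gtrsim mR$. $\square$

## 7. Concluding Remarks

On graded meshes, Theorems 6.1 and 6.2 show that first order is, up to logarithms, the best general rate for the state with vertex constraints. Theorem 5.2 shows that the same finite element space gives a higher rate for all data satisfying (1.1), once the constraints are relaxed on a length scale slightly larger than the mesh size. The load in (6.2) depends on $h$, so this bound is consistent with the second order convergence observed in [4] for particular data.

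The best exponents in Theorems 5.1 and 5.2 remain unknown, and we do not obtain second order. The proof of Lemma 4.1 is also specific to the plane, where the critical concentration of the multiplier occurs at points. In three dimensions it can occur along curves, and a different decomposition would be needed.
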